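# The Exact Reach of Shannon-Type Converse Bounds for Coded Caching with Many Users and Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum load of a coded caching network with $K$ users, $N$ files and caches of size $M$ is known within a factor of about two under uniform file popularity. The converse bounds behind this result use only the basic (Shannon-type) information inequalities. We determine how far such bounds can go in large networks. We fix $\mu=M/N\in(0,1)$ and let $K,N\to\infty$, under any file popularity whose smallest probability $p_N$ satisfies $KNp_N\to\infty$. First, we show that the best Shannon-type bound on the average load converges to the value $\Lambda(\mu)$ of an explicit optimization problem over one function of three variables. Next, we show that $\Lambda(\mu)$ equals the limiting Maddah-Ali–Niesen load $(1-\mu)/\mu$ if and only if $\mu\ge 1/2$. Hence, for every $\mu<1/2$, no Shannon-type argument can prove that scheme asymptotically optimal. We also show that $\Lambda(\mu)\ge\frac23(1-\mu)/\mu$, which reduces the gap in this regime from $2$ to $3/2$ for arbitrary placement and delivery. Finally, we show that for every $\mu<1/2$ and all large networks in this regime, either nonlinear schemes outperform all linear schemes or the Shannon-type bound is not tight. We do not decide which alternative holds.

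## I. Introduction

Coded caching uses the contents of user caches as side information, so that one broadcast serves many different requests. In the model of Maddah-Ali and Niesen [1], a server with $N$ files is connected by a shared link to $K$ users, each able to store $M=\mu N$ files. For fixed $\mu$, the load of their scheme tends to $(1-\mu)/\mu$ as $K$ grows. Whether any scheme does better in large networks is a central question of the subject.

Much is known when the placement is uncoded. Under uniform file popularity, the optimal load is found in [2]. Under nonuniform popularity, order-optimality results are given in [3], [4], and the case of two files is solved in [6]. Jin, Cui, Liu and Caire [5] optimize the uncoded placement for a fixed XOR delivery, over a class of schemes that contains the one in [1]. To assess the result against unrestricted schemes, they combine the genie-aided reduction of [3] with the converse bound of [7], and they identify tighter converse bounds as an important goal.

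For unrestricted schemes, Yu, Maddah-Ali and Avestimehr [8] determine the worst-case load and the uniform average load within a factor of $2.00884$. Their Theorem 4 gives the worst-case load exactly when $N$ is large and the caches hold at least about half of the library. For smaller caches a gap remains, and in large networks it approaches $2$ as $\mu\to0$.

The bounds in [5], [7], [8] are *Shannon-type*: they follow from monotonicity and submodularity of the joint entropies of files, caches and messages. The best such bound is the value of a linear program [9]. Tian [10] studies this program by computer for small networks, but its size is doubly exponential in $K$. For $N=K=3$, Cao and Xu [11] show that linear schemes obey constraints that it misses. Valid non-Shannon inequalities exist [12], and they are needed for certain specially designed network coding and index coding problems [13], [14]. These results leave open whether a sufficiently ingenious Shannon-type argument could close the gap in large caching networks.

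In this paper, we answer that question. Throughout, $\mu$ is fixed, $N\to\infty$ and $KNp_N\to\infty$, where $p_N$ is the smallest request probability. Our contributions are as follows.

- We introduce a class of polymatroids, each specified by one function of three variables, which we call a *profile*. They satisfy every Shannon-type constraint of the caching problem, for all $K$ and $N$.
- We prove that this class is asymptotically complete: the best Shannon-type bound converges to the optimal value $\Lambda(\mu)$ over profiles (Theorem 1).
- We prove that $\Lambda(\mu)<(1-\mu)/\mu$ for every $\mu<1/2$, and that a constant-factor loss persists as $\mu\to0$ (Theorem 2). The half-library condition of [8] is therefore asymptotically the exact limit of Shannon-type optimality proofs for the scheme of [1].
- We bound $\Lambda(\mu)$ from below (Theorem 3). It follows that the schemes of [1] and [5] are asymptotically within a factor of $3/2$ of optimal among all schemes.
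- We deduce that, for every $\mu<1/2$, either nonlinear schemes or non-Shannon inequalities are needed to determine the optimal load of large networks (Corollary 2).

We do not determine the optimal load for $\mu<1/2$, and we have no closed form for $\Lambda$ in that range.

## II. Problem Setting

The server stores independent, uniformly distributed files $W_1,\dots,W_N$, each of $F$ data units. We write $[N]=\{1,\dots,N\}$, $W_Y=(W_n)_{n\in Y}$ and $W=W_{[N]}$.

In the placement phase, user $k\in[K]$ stores an arbitrary function $Z_k$ of $W$, of at most $MF$ data units. In the delivery phase, the users independently request files according to a popularity $p_1\ge\dots\ge p_N$. The demand vector $\mathbf d\in[N]^K$ is known to everyone. The server broadcasts an arbitrary function $X_{\mathbf d}$ of $W$, and user $k$ must recover $W_{d_k}$ from $(Z_k,X_{\mathbf d})$. The load is the length of $X_{\mathbf d}$ divided by $F$.

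Let $R^*$ be the infimum of the average load over all schemes and file sizes. Let $R_{\rm lin}$ be the same infimum over linear schemes, in which all $Z_k$ and $X_{\mathbf d}$ are linear functions of $W$ over a finite field.

All limits are taken along an arbitrary sequence of systems with
$$
M=\mu N\ \text{ for a fixed }\mu\in(0,1),\qquad N\to\infty,\qquad KNp_N\to\infty. \tag{1}
$$
Since $p_N\le1/N$, this forces $K\to\infty$. For the uniform popularity, and for a Zipf popularity with fixed exponent below one, (1) requires only that $K,N\to\infty$, at any relative speed.

We write $u=1-\mu$. The scheme of [1] with $t=\lfloor K\mu\rfloor$ is linear, and its load $(K-t)/(t+1)$ tends to $u/\mu$.

## III. Profile-based Polymatroids

In this section, we first state the Shannon-type constraints and give a class of solutions to them. We then relate this class to the scheme of [1].

### A. Construction

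Let $\mathcal E$ be the set of all symbols $W_n$, $Z_k$ and $X_{\mathbf d}$. A *polymatroid* on $\mathcal E$ is a nondecreasing submodular function $H:2^{\mathcal E}\to\mathbb R$ with $H(\emptyset)=0$. We use the usual notation $H(\cdot\mid\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$ for polymatroids.

**Definition 1 (Feasible Polymatroid).** A polymatroid $H$ on $\mathcal E$ is *feasible* if, for all $Y\subseteq[N]$, $k$ and $\mathbf d$,
$$
H(W_Y)=|Y|,\qquad H(\mathcal E)=N,\qquad H(Z_k)\le M,\qquad H(W_{d_k}\mid Z_k,X_{\mathbf d})=0 .
$$

The entropies of any scheme, measured in files, form a feasible polymatroid.

Our parameter is a function $v_i(x,y)$, where $i\ge0$ is an integer and $x,y\ge0$ are real. It represents the fraction of the library that is still unknown given $i$ caches, $xN$ messages and $yN$ files. Using right derivatives, define
$$
z_i=v_i-v_{i+1},\qquad r_i=-\partial_x v_i,\qquad h_i=-\partial_y v_i .
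$$
These measure the new information in one more cache, message and file, respectively.

**Definition 2 (Profile).** A *profile* is a sequence of Lipschitz functions $v_i:[0,\infty)^2\to[0,1]$ with the following properties.

- **(P1)** $v_0(0,y)=(1-y)^+$, and $v_i(x,y)$ is nonincreasing in each of $i,x,y$.
- **(P2)** $z_i$, $r_i$ and $h_i$ exist and are nonincreasing in each of $i,x,y$.
- **(P3)** $r_i-r_{i+1}\ge h_{i+1}$ for all $i\ge0$.

Property (P2) is equivalent to *diminishing returns*:
$$
v(P)-v(P+A)\ge v(P+B)-v(P+A+B)
$$
for every point $P=(i,x,y)$ and all nonnegative steps $A,B$. The functions $r_i$ and $h_i$ are nonincreasing suprema of continuous difference quotients, so they are jointly right-continuous in $(x,y)$. It therefore suffices to verify (P3) almost everywhere.

For $\mathcal S\subseteq\mathcal E$, let $i(\mathcal S)$ and $a(\mathcal S)$ be the numbers of caches and messages in $\mathcal S$. Let $b(\mathcal S)$ be the number of indices $n$ such that either $W_n\in\mathcal S$, or $n=d_k$ for some $Z_k,X_{\mathbf d}\in\mathcal S$. Define
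$$
H_v(\mathcal S)=N\left[1-v_{i(\mathcal S)}\!\left(\frac{a(\mathcal S)}N,\frac{b(\mathcal S)}N\right)\right]. \tag{2}
$$

**Lemma 1 (Realization).** Let $v$ be a profile with $z_0(0,0)\le\mu$. For all $K$ and $N$, with $M=\mu N$, the function $H_v$ is a feasible polymatroid, and $H_v(X_{\mathbf d})\le r_0(0,0)$ for every $\mathbf d$.

*Proof:* See Appendix A.

### B. Relation with Existing Schemes

The function
$$
v_i(x,y)=u^i(1-y-\rho x)^+ \tag{3}
$$
is a profile exactly when $\rho\ge u/\mu$, and it has $r_0(0,0)=\rho$. It reproduces the limiting load of [1], where each cache reveals a fraction $\mu$ of what remains of each file.

A general profile need not come from any scheme. By Lemma 1, however, no Shannon-type argument can exclude it.

## IV. Average Load Minimization over Polymatroids

In this section, we first formulate the best Shannon-type bound as an optimization problem. We then reduce it to a problem over profiles and show when its value falls below $u/\mu$.

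### A. Problem Formulation

**Problem 1 (Shannon Bound).**
$$
R_{\rm Sh}\triangleq\min_{H\ \text{feasible}}\ \sum_{\mathbf d\in[N]^K}\Big(\prod_{k=1}^Kp_{d_k}\Big)H(X_{\mathbf d}).
$$

We have $R_{\rm Sh}\le R^*\le R_{\rm lin}$. By linear programming duality, $R_{\rm Sh}$ is the largest lower bound that can be derived by applying the basic inequalities to the variables in $\mathcal E$. Problem 1 has $2^{N+K+N^K}$ variables. The next problem depends only on $\mu$.

**Problem 2 (Profile Optimization).**
$$
\Lambda(\mu)\triangleq\inf\{\,r_0(0,0):\ v\text{ is a profile with }z_0(0,0)\le\mu\,\}.
$$

### B. Asymptotic Equivalence

Lemma 1 gives $R_{\rm Sh}\le\Lambda(\mu)$. For the reverse direction, we must extract a profile from an arbitrary feasible polymatroid.

The main difficulty is (P3). It asks for correlation between messages and a cache, whereas a single message and a cache may be independent. We use blocks of messages in which a user keeps requesting the same file. Each message lets the user decode that file again, and this redundancy forces correlation with the cache. The part that the messages have in common is controlled by a telescoping argument, in the spirit of correlation rounding [15].

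Assume the uniform popularity, and fix integers $1\le w<K$ and $T\ge2$. For $k\in[w]$, a *$k$-block* $B_k$ is generated as follows.

1. Choose a uniformly random set of $K-w+k$ users, and give them independent uniform demands.
2. Complete these demands to a full demand vector $T^k$ times, independently and uniformly.
3. Let $B_k$ be the list of the $T^k$ corresponding messages.

Let $J$ be a uniformly random user. Give the files independent marks, uniform on $(0,1)$, and let $Y_y$ be the set of files with mark at most $y$. The block, the user and the marks are independent. For a feasible polymatroid $H$ and a set $C\subseteq\mathcal E$, define
$$
\omega_C(y)=\frac1w\sum_{k=1}^wT^{-k}\,\mathbb E\,I(B_k;Z_J\mid C,W_{Y_y}),\qquad
a_C(y)=\frac1N\,\mathbb E\,H(W\mid C,Z_J,W_{Y_y}).
$$

**Lemma 2 (Decoding Forces Correlation).** Under the uniform popularity, let $H$ be feasible with average load $R$, and put
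$$
\eta=\frac wK+\frac{2R+1}T+\frac{R(2+\ln w)}w+\frac{2RT^w+w^2}N. \tag{4}
$$
Then, for all $C$ and $0\le y_1\le y_2\le1$,
$$
\omega_C(0)\ge a_C(0)-\eta, \tag{5}
$$
$$
\int_{y_1}^{y_2}\omega_C(y)\,dy\ge a_C(y_1)-a_C(y_2)-\eta. \tag{6}
$$

*Proof:* See Appendix B.

**Theorem 1 (Limit of the Shannon Bound).** For $M=\mu N$, we have $R_{\rm Sh}\le\Lambda(\mu)$ for all $K$, $N$ and all file popularities. Under (1),
$$
R_{\rm Sh}\to\Lambda(\mu).
$$

*Proof:* See Appendix C.

Lemma 1 bounds every message, so the Shannon bound on the worst-case load has the same limit.

### C. Caches Smaller than Half of the Library

**Theorem 2 (Limitation of Shannon-Type Bounds).** For every $\mu\in(0,1/2)$,
$$
\Lambda(\mu)<\frac{1-\mu}\mu .
$$
Moreover, $\limsup_{\mu\to0}\mu\Lambda(\mu)<1$.

*Proof:* See Appendix D.

The construction starts from (3) and lets the factors $u^i$ decay faster after $i=1$, which creates slack in (P3). It then rounds the corner along the line $y+\rho x=1$, over a band whose width first grows and then shrinks. The net effect lowers the load when $u>1/2$. We do not optimize the size of the improvement.

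## V. Converse Bounds

In this section, we bound the load of arbitrary schemes through Problem 2, and then compare the Shannon bound with linear schemes.

### A. Arbitrary Schemes

**Theorem 3 (Lower Bounds on $\Lambda$).** For $\mu\in[1/2,1)$, we have $\Lambda(\mu)=(1-\mu)/\mu$. For $\mu\in(0,1/2]$, we have $\Lambda(\mu)\ge4(1-\mu)^2$. For all $\mu\in(0,1)$,
$$
\Lambda(\mu)\ \ge\ \sum_{i=1}^{\lfloor1/\mu\rfloor}(1-i\mu)\big(2-(2i-1)\mu\big)\ \ge\ \frac23\cdot\frac{1-\mu}\mu. \tag{7}
$$

*Proof:* See Appendix E.

The first assertion is a limiting, average-load form of the exact result in [8, Theorem 4], and the estimates that we use for one cache are continuous counterparts of the argument there. To obtain (7), we apply these estimates along a whole chain of caches and combine them through a product that telescopes.

Theorems 1–3 give the following.

**Corollary 1.** Assume (1). Then
$$
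\frac23\cdot\frac{1-\mu}\mu\le\Lambda(\mu)\le\liminf R^*\le\limsup R^*\le\frac{1-\mu}\mu .
$$
Furthermore, $R_{\rm Sh}\to(1-\mu)/\mu$ if and only if $\mu\ge1/2$.

The optimized scheme of [5] is at least as good as that of [1]. Under (1), it is therefore asymptotically optimal for $\mu\ge1/2$ and asymptotically within a factor of $3/2$ for all $\mu$.

### B. Linear Schemes

One might try to explain Theorem 2 by a better linear scheme. The following consequence of Lemma 2 rules this out. Its proof uses a Harder–Narasimhan filtration [16].

**Lemma 3 (Linear Schemes).** Under (1), $R_{\rm lin}\to(1-\mu)/\mu$.

*Proof:* See Appendix F.

**Corollary 2.** For every $\mu\in(0,1/2)$ there is $\delta>0$ such that, under (1), every sufficiently large system satisfies
$$
R^*\le R_{\rm lin}-\delta\qquad\text{or}\qquad R^*\ge R_{\rm Sh}+\delta .
$$

Indeed, by Theorems 1 and 2 and Lemma 3, one can take $\delta=\frac13\big(u/\mu-\Lambda(\mu)\big)$.

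## VI. Numerical Results

Table I evaluates the bounds under the uniform popularity, as $N\to\infty$ and then $K\to\infty$. The bound used in [5], [7] tends to $\sum_{i\ge1}(1-i\mu)^+$. The worst-case bound of [8, Theorem 4] tends to $3-4\mu$ for $1/3\le\mu\le1/2$, and to $(1+\mu^2)/(2\mu)$ for $\mu\le1/3$.

**Table I. Limiting load and converse bounds.**

| $\mu$ | 1/2 | 2/5 | 1/3 | 1/4 | 1/5 | 1/10 | 1/20 |
|---|---|---|---|---|---|---|---|
| Achievable load $u/\mu$ | 1 | 1.5 | 2 | 3 | 4 | 9 | 19 |
| Theorem 3 | 1 | 1.44 | 1.778 | 2.25 | 2.8 | 6.15 | 12.825 |
| [8], worst-case load | 1 | 1.4 | 1.667 | 2.125 | 2.6 | 5.05 | 10.025 |
| [5], [7] | 0.5 | 0.8 | 1 | 1.5 | 2 | 4.5 | 9.5 |

The value $\Lambda(\mu)$ lies between the first two rows. By Theorem 2, it is strictly below the first row in every column except the first.

## VII. Conclusion

For a fixed cache fraction and under condition (1), we reduced the best Shannon-type bound for coded caching to an optimization over one function of three variables. This bound certifies the Maddah-Ali–Niesen load exactly when each cache holds at least half of the library. For smaller caches it falls strictly short of that load, but by a factor of at most $3/2$.

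Two questions remain open. The first is to evaluate $\Lambda(\mu)$ for $\mu<1/2$. The second is to decide between the alternatives in Corollary 2, which requires either a nonlinear scheme or an information inequality beyond the basic ones.

## Appendix A: Proof of Lemma 1

For nonnegative integers $i,a,b$, let $\Gamma(i,a,b)=N[1-v_i(a/N,b/N)]$. This function is nondecreasing and has nonincreasing increments. By (P3) and (P2), for $\epsilon>0$,
$$
z_i(x,y)-z_i(x+\epsilon,y)\ \ge\ \epsilon\,h_{i+1}(x+\epsilon,y)\ \ge\ v_{i+1}(x+\epsilon,y)-v_{i+1}(x+\epsilon,y+\epsilon).
$$
Taking $\epsilon=1/N$ and rearranging gives
$$
\Gamma(i+1,a,b)+\Gamma(i,a+1,b)\ge\Gamma(i,a,b)+\Gamma(i+1,a+1,b+1). \tag{8}
$$

Clearly $H_v$ is nondecreasing and $H_v(\emptyset)=0$. For submodularity, it suffices to show that, for distinct $e,e'\notin\mathcal S$,
$$
H_v(\mathcal S+e)+H_v(\mathcal S+e')\ge H_v(\mathcal S)+H_v(\mathcal S+e+e'). \tag{9}
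$$
Let $(i,a,b)$ be the counts of $\mathcal S$. Suppose that adding $e$ raises $b$ by $c$, and adding $e'$ raises it by $c'$.

(i) Suppose that $\{e,e'\}$ does not consist of one cache and one message. Adding both raises $b$ by at most $c+c'$, so (9) follows from monotonicity and nonincreasing increments.

(ii) Suppose that $e=Z_k$ and $e'=X_{\mathbf d}$. Adding both raises $b$ by at most $c+c'+1$, because the only further index is $d_k$. Write $\Gamma^+(m)=\Gamma(i+1,a+1,b+1+m)$. Since increments are nonincreasing,
$$
\Gamma(i+1,a,b+c)-\Gamma(i+1,a,b)\ge\Gamma^+(c)-\Gamma^+(0),
$$
$$
\Gamma(i,a+1,b+c')-\Gamma(i,a+1,b)\ge\Gamma^+(c+c')-\Gamma^+(c).
$$
Adding these two inequalities to (8) gives (9).

It remains to check Definition 1. By (P1), $H_v(W_Y)=|Y|$. Also $v_i(x,1)=0$, so $H_v(\mathcal E)=N$. Next, $H_v(Z_k)=Nz_0(0,0)\le M$. Adding $W_{d_k}$ to $\{Z_k,X_{\mathbf d}\}$ changes none of the three counts, so the decoding constraint holds. Finally,
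$$
H_v(X_{\mathbf d})=N[1-v_0(1/N,0)]\le r_0(0,0). \qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

We first couple the blocks. Choose distinct users $j_1,\dots,j_w$ uniformly at random, and put $S_k=[K]\setminus\{j_{k+1},\dots,j_w\}$ for $0\le k\le w$. Let $\mathbf D$ be an independent uniform demand vector, and let $X=X_{\mathbf D}$. Generate $B_k$ from $T^k$ vectors that agree with $\mathbf D$ on $S_k$ and have fresh uniform entries elsewhere. Each $B_k$ is then a $k$-block.

Fix $k$ and $y$, and write
$$
Z=Z_{j_k},\quad n=D_{j_k},\quad U=(C,W_{Y_y}),\quad U_k=(U,B_{<k}),\quad U_k^-=(C,W_{Y_y\setminus\{n\}},B_{<k}).
$$

*Step 1: From a block to one message.* By the chain rule,
$$
I(B_k;Z\mid U)\ge I(B_k;Z,W_n,B_{<k}\mid U)-1-H(B_{<k})\ge I(B_k;Z,W_n\mid U_k)-1-H(B_{<k}).
$$
Moreover, $\mathbb EH(B_{<k})\le2RT^{k-1}$. For the messages $X^1,X^2,\dots$ of $B_k$,
$$
I(X^l;Z,W_n\mid U_k,X^{<l})\ge I(X^l;Z,W_n\mid U_k)-I(X^l;X^{<l}\mid U_k).
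$$
Given $j_1,\dots,j_w$, the demands on $S_k$ and $B_{<k}$, the vector $\mathbf D$ and the vectors of $B_k$ are independent and identically distributed. Summing over $l$ therefore gives
$$
T^{-k}\,\mathbb EI(B_k;Z\mid U)\ge\mathbb EI(X;Z,W_n\mid U_k)-\mathbb EI(X;B_k\mid U_k)-\frac{2R+1}T. \tag{10}
$$
The middle terms telescope:
$$
\sum_{k=1}^w\mathbb EI(X;B_k\mid U_k)\le\mathbb EH(X)=R. \tag{11}
$$

*Step 2: Decoding.* Since $H(W_n\mid X,Z)=0$, we have
$$
I(X;Z,W_n\mid U_k^-)\ge H(W_n\mid U_k^-,Z). \tag{12}
$$
The sets $(U_k,W_n)$ and $(U_k^-,W_n)$ coincide, so
$$
I(X;Z,W_n\mid U_k)\ge I(X;Z\mid U_k^-,W_n)\ge H(W_n\mid U_k^-,Z)-I(X;W_n\mid U_k^-). \tag{13}
$$

*Step 3: Integration over $y$.* For any set function $\Phi$ and $0<y<1$,
$$
\frac d{dy}\mathbb E\Phi(Y_y)=\sum_{m=1}^N\mathbb E\big[\Phi(Y_y\cup\{m\})-\Phi(Y_y\setminus\{m\})\big]. \tag{14}
$$
The index $n$ is uniform and independent of $j_k$, $B_{<k}$ and the marks, and $j_k$ is a uniform user. Apply (14) to $\Phi(Y)=H(W\mid C,B_{<k},Z,W_Y)$, and remove $B_{<k}$ at the cost of its entropy. This gives
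$$
\int_{y_1}^{y_2}\mathbb EH(W_n\mid U_k^-,Z)\,dy\ge a_C(y_1)-a_C(y_2)-\frac{2RT^w}N. \tag{15}
$$

Given $S_{k-1}$, $\mathbf D$, $B_{<k}$ and the marks, the user $j_k$ is uniform among the $w-k+1$ users outside $S_{k-1}$. Their demands are distinct except with probability at most $w^2/N$, and $I(X;W_n\mid U_k^-)\le1$ always. Hence
$$
\mathbb EI(X;W_n\mid U_k^-)\le\frac1{w-k+1}\sum_{m=1}^N\mathbb EI(X;W_m\mid C,B_{<k},W_{Y_y\setminus\{m\}})+\frac{w^2}N .
$$
By (14) with $\Phi(Y)=H(X\mid C,B_{<k},W_Y)$, the sum over $m$ integrates to at most $R$ on $[0,1]$. Thus
$$
\frac1w\sum_{k=1}^w\int_0^1\mathbb EI(X;W_n\mid U_k^-)\,dy\le\frac{R(1+\ln w)}w+\frac{w^2}N. \tag{16}
$$

*Step 4: An independent user.* Given $S_k$ and $B_k$, the user $j_k$ is uniform on $S_k$. Since mutual information is nonnegative,
$$
\mathbb EI(B_k;Z_J\mid U)\ge\Big(1-\frac wK\Big)\mathbb EI(B_k;Z\mid U). \tag{17}
$$
Average (10) over $k$ and integrate over $[y_1,y_2]$. Then (11), (13) and (15)–(17), together with $0\le a_C(y_1)-a_C(y_2)\le1$, give (6).

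For $y=0$ we have $U_k^-=U_k$, so (12) can be used in place of (13). By subadditivity,
$$
\mathbb EH(W_n\mid U_k,Z)\ge\frac1N\mathbb EH(W\mid U_k,Z)\ge a_C(0)-\frac{2RT^w}N .
$$
With (10), (11) and (17), this gives (5). $\blacksquare$

## Appendix C: Proof of Theorem 1

The upper bound is Lemma 1. By (3), $\Lambda(\mu)\le u/\mu$, so $R_\infty\triangleq\liminf R_{\rm Sh}$ is finite. We show that $\Lambda(\mu)\le R_\infty$.

*Step 1: Reduction to the uniform popularity.* We use the genie-aided reduction of [3], [5]. Declare each user *active* independently with probability $Np_N$. An active user requests a uniform file. An inactive user requests file $n$ with probability proportional to $p_n-p_N$. The resulting demands have the correct distribution.

For fixed $K_0$, condition (1) implies that at least $K_0$ users are active with probability tending to one. Condition on the first $K_0$ active users and on the demands of all other users. The restriction of a feasible polymatroid is then feasible for $K_0$ users with uniform demands.

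It follows that, for every $K_0$ and $\delta>0$, there are arbitrarily large $N$ for which the uniform $K_0$-user system has a feasible polymatroid of average load $R\le R_\infty+\delta$. By choosing $w$ and $T$ large, then $K_0$, and then $N$, we can also ensure that $\eta\le\delta$ in (4).

*Step 2: An approximate profile.* Take such a polymatroid. Let $J_1,J_2,\dots$ be independent uniform users. For each $k\in[w]$, let independent $k$-blocks arrive as a Poisson process of rate $N/(wT^k)$, and let $\mathcal B_x$ be the set of all messages that have arrived by time $x$. These choices are independent of each other and of the file marks. Put
$$
C_{i,x}=(Z_{J_1},\dots,Z_{J_i},\mathcal B_x),\qquad v_i(x,y)=\frac1N\mathbb EH(W\mid C_{i,x},W_{Y_y}).
$$
Property (P1) is immediate. Since $H(W\mid\mathcal S)=N-H(\mathcal S)$, for $y<1$ we have
$$
z_i=\frac1N\mathbb EH(Z_J\mid C_{i,x},W_{Y_y}),\qquad r_i=\frac1w\sum_{k=1}^wT^{-k}\,\mathbb EH(B_k\mid C_{i,x},W_{Y_y}),
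$$
$$
h_i=\frac1N\sum_{n=1}^N\mathbb EH(W_n\mid C_{i,x},W_{Y_y\setminus\{n\}}).
$$
All three vanish for $y\ge1$. Submodularity gives (P2), as well as $z_i\le\mu$, $r_i\le R$ and $h_i\le1$.

Furthermore, $r_i-r_{i+1}=\mathbb E\,\omega_{C_{i,x}}(y)$ and $v_{i+1}=\mathbb E\,a_{C_{i,x}}(y)$. Integrating (6) over $x$ gives
$$
\int_{y_1}^{y_2}\!\big[z_i(x_1,y)-z_i(x_2,y)\big]dy\ \ge\int_{x_1}^{x_2}\!\big[v_{i+1}(x,y_1)-v_{i+1}(x,y_2)\big]dx-\delta(x_2-x_1). \tag{18}
$$

*Step 3: The limit.* Let $\delta\to0$. The functions are uniformly Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly for every $i$.

The limit satisfies (P1), diminishing returns, $z_0(0,0)\le\mu$ and $r_0(0,0)\le R_\infty$. In the limit, (18) says that $r_i-r_{i+1}-h_{i+1}$ has a nonnegative integral over every rectangle in $[0,\infty)\times[0,1]$. This function vanishes for $y\ge1$. So (P3) holds almost everywhere, and hence everywhere. The limit is a profile, and $\Lambda(\mu)\le R_\infty$. $\blacksquare$

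## Appendix D: Proof of Theorem 2

Here $u>1/2$. Fix $\gamma,\kappa,s_1$ with
$$
\tfrac12<\gamma<\gamma+\kappa<u,\qquad 1<s_1<2\gamma .
$$
The parameter $\epsilon>0$ will be sufficiently small in terms of these constants.

### Step 1: A rounded corner

On $[0,s_1]$, define
$$
\varphi(s)=s\sqrt{\frac{2\gamma-s}{s+\kappa}},\qquad\sigma(s)=\epsilon\varphi(s).
$$
The function $\varphi$ is smooth, and it is positive for $s>0$. With $q=s/(s+\kappa)$,
$$
(\varphi^2)'=2\gamma q(2-q)-sq(3-q)\le2\gamma-2sq\le2(\gamma+\kappa)-2s .
$$
Put $\beta=\epsilon^2/3$ and $\alpha=(\gamma+\kappa)\beta$. Then
$$
\tfrac13\sigma(s)\sigma'(s)\le\alpha-\beta s. \tag{19}
$$
Let $\epsilon_1=\max|\sigma'|=O(\epsilon)$, and assume $\epsilon_1\le1/2$.

Let $\theta$ be uniform on $[-1,1]$. For $t\ge0$ and $0<s\le s_1$, put $A=s-t+\theta\sigma(s)$ and
$$
g(t,s)=\mathbb E[A^+],\qquad G(t,s)=\mathbb E\big[A^+(1+\theta\sigma'(s))\big].
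$$
For $s\le0$, put $g=G=0$. Both functions are Lipschitz, and they are continuously differentiable for $t>0$. We verify all properties for $t>0$; they extend to $t=0$ by continuity. There are three regions.

- In the *interior*, where $s>0$ and $t\le s-\sigma(s)$, we have $g=s-t$ and $G=s-t+\sigma\sigma'/3$.
- The *band* is the set where $s>0$ and $|s-t|<\sigma(s)$.
- In the remaining *exterior*, $g=G=0$.

Differentiation gives $-g_t=\Pr(A>0)$ and $g_s=-G_t=\mathbb E[(1+\theta\sigma')\mathbf 1_{A>0}]$. Hence
$$
0\le-g_t\le1,\qquad0\le g_s\le(1+\epsilon_1)|g_t|,\qquad G\ge(1-\epsilon_1)g. \tag{20}
$$
In the band, let $c=1-\sigma'(s)\,(s-t)/\sigma(s)$, which lies in $[1/2,3/2]$. There,
$$
g_{tt}=\frac1{2\sigma},\qquad g_{ts}=-\frac c{2\sigma},\qquad g_{ss}=\frac{c^2}{2\sigma}+\sigma''\,\mathbb E[\theta\mathbf 1_{A>0}],
$$
$$
G_{ss}=\frac{c^3}{2\sigma}+3\sigma''\,\mathbb E\big[\theta(1+\theta\sigma')\mathbf 1_{A>0}\big]+\sigma'''\,\mathbb E[\theta A^+].
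$$
The terms with expectations are $O(\epsilon)$, while $1/\sigma\ge1/(\epsilon\max\varphi)$. So $g_{ss}$ and $G_{ss}$ are positive in the band for small $\epsilon$. Using $G_t=-g_s$, we conclude that in all three regions
$$
g_{tt},\ g_{ss},\ G_{tt}\ge0,\qquad g_{ts},\ G_{ts}\le0, \tag{21}
$$
and that $G_{ss}\ge0$ in the band and the exterior. In particular, $g_s$ and $G_s$ are nonincreasing in $t$, which gives
$$
g_s\le1,\qquad G_s\ge0. \tag{22}
$$

### Step 2: The profile

For $\rho>1$, put
$$
Q=\rho+1-\beta,\qquad b=\frac\rho Q,\qquad\ell=1-\frac\alpha Q,\qquad R=b(\rho+1),\qquad\lambda=\frac{\rho-1/2}{\rho+1/2}.
$$
As $\epsilon\to0$, we have $b\ell\to\rho/(\rho+1)$. We can therefore choose $\rho=\rho(\epsilon)$ such that
$$
b\ell=u,\qquad\rho\to u/\mu>1 .
$$
Note that $b<1$ and $\ell<1$. Substitute $t=\rho x$ and $s=\ell-y$, and define
$$
L=1-y-Rx,\qquad f=b\Big(g+\frac G\rho\Big),
$$
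$$
v_0=\max\{L,f\},\qquad v_i=b\lambda^{i-1}g\quad(i\ge1).
$$
In the interior, (19) gives
$$
f-L=\frac{\beta s+\sigma\sigma'/3-\alpha}Q\le0. \tag{23}
$$

### Step 3: Verification

*Property (P1).* A point with $x=0$ either lies in the interior or has $f=0$. Thus $v_0(0,y)=(1-y)^+$. Monotonicity follows from (20), (22) and $v_0\ge f\ge v_1$.

*Indices $i\ge1$.* By (20) and (21), (P2) holds on this range. Property (P3) reads $(1-\lambda)\rho|g_t|\ge\lambda g_s$, that is,
$$
\rho|g_t|\ge(\rho-\tfrac12)g_s .
$$
This follows from (20) for small $\epsilon$.

*The difference $z_0$.* We have $z_0=\max\{L-bg,\ bG/\rho\}$. Both terms are nonincreasing in $y$, by (22) and $b<1$. Their rates of decrease in $x$ are
$$
R-b\rho|g_t|\ge b\qquad\text{and}\qquad bg_s,
$$
respectively. Each rate is at least $h_1=bg_s$, so (P3) holds for $i=0$. In particular, $r_0\ge r_1$ and $h_0\ge h_1$. Also, for small $\epsilon$,
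$$
z_0\ge\frac{b(1-\epsilon_1)g}\rho\ge\frac{bg}{\rho+1/2}=z_1 .
$$

*The function $v_0$.* It remains to show that $v_0$ is convex in $x$, is convex in $y$, and has nonnegative mixed differences. Write $v_0=L+D^+$ with $D=f-L$. By (21), $D$ is convex in $x$, and $D_y$ is nondecreasing in $x$. Thus $D^+$ is convex in $x$. Moreover,
$$
D_x=R-b(\rho|g_t|+g_s)\ge0 .
$$

We claim that $D^+$ is convex and nondecreasing in $y$. There are two cases.

(i) Suppose that $t\le s_1-\sigma(s_1)$. Extend the range of $y$ to $y\ge\ell-s_1$. Since $s-\sigma(s)$ is increasing, the interior corresponds to an interval $[\ell-s_1,y_0]$, on which $D\le0$ by (23). On $[y_0,\infty)$, the function $D$ is convex, because $g_{ss},G_{ss}\ge0$ there. So $D^+$ vanishes up to $y_0$ and is convex and nonnegative afterwards. This proves the claim.

(ii) Suppose that $t>s_1-\sigma(s_1)$. For small $\epsilon$, every point with $y\ge0$ is exterior, because $s\le\ell<1<s_1$. Then $D=-L$, and the claim is clear.

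Finally, fix $x_1<x_2$. For almost every $y$, we have $(D^+)_y=D_y\mathbf 1_{D>0}$ at both $x_1$ and $x_2$. If $D(x_1,y)>0$, then $D(x_2,y)>0$ and $D_y(x_2,y)\ge D_y(x_1,y)$. Otherwise, $(D^+)_y(x_1,y)=0\le(D^+)_y(x_2,y)$. Integrating over $y$ shows that the mixed differences are nonnegative. Hence $v$ is a profile.

### Step 4: The value

We have $z_0(0,0)=1-b\ell=\mu$. Near the origin, $v_0=L$ by (23), so $r_0(0,0)=R$. Now
$$
1+\frac1R=\frac1\rho\Big(\rho+1-\frac\beta{\rho+1}\Big),\qquad
\frac1u=\frac{Q^2}{\rho(Q-\alpha)}=\frac1\rho\Big(\rho+1-\beta+\alpha+\frac{\alpha^2}{Q-\alpha}\Big).
$$
Subtracting,
$$
1+\frac1R-\frac1u=\frac\beta\rho\left[\frac\rho{\rho+1}-(\gamma+\kappa)-O(\epsilon^2)\right].
$$
The bracket tends to $u-\gamma-\kappa>0$. So $1/R>\mu/u$ for small $\epsilon$, and $\Lambda(\mu)\le R<u/\mu$.

### Step 5: Small cache fractions

Let $v$ be any profile, and let $m\ge1$ be an integer. For $j=mi+k$ with $0\le k<m$, define
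$$
\tilde v_j(x,y)=\Big[\big(1-\tfrac km\big)v_i+\tfrac kmv_{i+1}\Big]\big(mx,\ y+(m-1)x\big).
$$
Linear interpolation in $i$ and this nonnegative linear substitution preserve (P1) and diminishing returns. At the substituted point,
$$
\tilde r_j-\tilde r_{j+1}=r_i-r_{i+1}+\tfrac{m-1}m(h_i-h_{i+1})\ \ge\ \tfrac{m-1}mh_i+\tfrac1mh_{i+1}\ \ge\ \tilde h_{j+1}.
$$
So $\tilde v$ is a profile. It has $\tilde z_0(0,0)=z_0(0,0)/m$ and $\tilde r_0(0,0)=mr_0(0,0)+m-1$. Therefore
$$
\Lambda(\mu/m)+1\le m\big(\Lambda(\mu)+1\big).
$$
Since $\Lambda$ is nonincreasing, this gives $\Lambda(\mu)+1\le\lceil1/(3\mu)\rceil\,(\Lambda(1/3)+1)$. By Step 4, $\Lambda(1/3)<2$, and so
$$
\limsup_{\mu\to0}\mu\Lambda(\mu)\le\frac{\Lambda(1/3)+1}3<1. \qquad\blacksquare
$$

## Appendix E: Proof of Theorem 3

Let $v$ be a profile with $z_0(0,0)\le\mu$. In this appendix, $r_i$ and $h_i$ are evaluated at $(0,0)$. Put
$$
a_i=v_i(0,0),\qquad s_i=2\int_0^1v_i(0,y)\,dy .
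$$
Then $a_0=s_0=1$, and $a_i\ge(1-i\mu)^+$ by (P2).

The function $v_i(0,\cdot)$ is convex, vanishes at $1$, and lies above $(a_i-h_iy)^+$. Hence
$$
s_i\le a_i,\qquad h_i\ge a_i,\qquad h_is_i\ge a_i^2. \tag{24}
$$
For $i\ge1$, integrating (P3) over the whole quadrant gives
$$
\frac{s_{i-1}-s_i}2\ge\int_0^\infty v_i(x,0)\,dx\ge\int_0^\infty(a_i-r_ix)^+\,dx .
$$
Together with (P3) at the origin, this yields
$$
r_i(s_{i-1}-s_i)\ge a_i^2,\qquad r_{i-1}-r_i\ge h_i. \tag{25}
$$

*One cache.* Since $a_1\ge u>0$, (24) and (25) give $0<s_1<1$ and
$$
r_0\ge h_1+r_1\ge\frac{a_1^2}{s_1(1-s_1)}\ge4a_1^2\ge4u^2 .
$$
Now let $u\le1/2$. If $a_1\le1/2$, then $s_1\le a_1$ gives $r_0\ge a_1/(1-a_1)\ge u/\mu$. If $a_1>1/2$, then $r_0\ge1\ge u/\mu$. The profile (3) attains $u/\mu$. This proves the first two assertions.

*A chain of caches.* By (24) and (25),
$$
\begin{aligned}
r_{i-1}s_{i-1}-r_is_i&=(r_{i-1}-r_i)s_i+r_i(s_{i-1}-s_i)+(r_{i-1}-r_i)(s_{i-1}-s_i)\\
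&\ge2a_i^2+a_i(s_{i-1}-s_i).
\end{aligned}
$$
Sum this over $1\le i\le m$, where $m=\lfloor1/\mu\rfloor$. In the sum $\sum_{i=1}^ma_i(s_{i-1}-s_i)$, each of $s_1,\dots,s_m$ has a nonpositive coefficient. By (24), replacing $s_i$ with $a_i$ can only decrease this sum. Thus
$$
r_0\ge\sum_{i=1}^ma_i(a_i+a_{i-1}).
$$
Substituting $a_i\ge1-i\mu$ gives the first inequality in (7).

For the second inequality, let $\Psi(a)=2a(a+\mu)^2/(3\mu)$. For $a\ge0$,
$$
\Psi(a)-\Psi(a-\mu)=2a^2+\tfrac23a\mu\le a(2a+\mu).
$$
Sum this over $a=1-i\mu$ for $1\le i\le m$. Since $\Psi(1-(m+1)\mu)\le0$, the sum in (7) is at least $\Psi(1-\mu)=2u/(3\mu)$. $\blacksquare$

## Appendix F: Proof of Lemma 3

The scheme of [1] gives $\limsup R_{\rm lin}\le u/\mu$. The reduction in Step 1 of Appendix C preserves linearity. It therefore suffices to prove that a linear scheme with uniform demands and average load $R$ satisfies, for every $\epsilon>0$,
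$$
R\ge\frac{1-\mu}{\mu+\epsilon}-\frac\eta\epsilon, \tag{26}
$$
with $\eta$ as in (4).

Identify each file, cache and message with the subspace of linear forms that it determines, inside a space $V$ of dimension $NF$. Write $|U|=\dim U/F$. The entropy of a set of variables is $|U|$, where $U$ is the sum of their subspaces. The proof of (5) uses only polymatroid inequalities and the decoding constraints, so it applies to any fixed subspace $C$.

Let $\Delta(U)=\mathbb E|U\cap Z_J|$. This function is supermodular:
$$
\Delta(U+U')+\Delta(U\cap U')\ge\Delta(U)+\Delta(U').
$$
Starting from $U_0=0$, choose $U_s\supsetneq U_{s-1}$ to maximize
$$
q_s=\frac{\Delta(U_s)-\Delta(U_{s-1})}{|U_s|-|U_{s-1}|},
$$
until $U_m=V$. The maxima exist because only finitely many values occur, and they satisfy $1\ge q_1\ge\dots\ge q_m\ge0$. With $n_s=(|U_s|-|U_{s-1}|)/N$, we have
$$
\sum_sn_s=1,\qquad\sum_sq_sn_s\le\mu,\qquad a_{U_{s-1}}(0)=\sum_{t\ge s}(1-q_t)n_t .
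$$

For a subspace $B$, let $b_t=|B\cap U_t|-|B\cap U_{t-1}|$ and $P=B+U_{s-1}$. By supermodularity and the choice of $U_t$,
$$
\begin{aligned}
\mathbb E\,I(B;Z_J\mid U_{s-1})&=\Delta(P)-\Delta(U_{s-1})=\sum_{t\ge s}\big[\Delta(P\cap U_t)-\Delta(P\cap U_{t-1})\big]\\
&\le\sum_{t\ge s}\big[\Delta\big((P\cap U_t)+U_{t-1}\big)-\Delta(U_{t-1})\big]\le\sum_{t\ge s}q_tb_t .
\end{aligned}
$$
Take $B=B_k$, and let $R_t=\frac1w\sum_kT^{-k}\,\mathbb E\,b_t$. Then $\sum_tR_t\le R$, and (5) gives, for every $s$,
$$
\sum_{t\ge s}q_tR_t\ge\sum_{t\ge s}(1-q_t)n_t-\eta .
$$
Multiply the $s$th inequality by $c_s-c_{s-1}\ge0$, where $c_s=1/(q_s+\epsilon)$ and $c_0=0$, and sum over $s$:
$$
R\ge\sum_tc_tq_tR_t\ge\sum_tn_t\frac{1-q_t}{q_t+\epsilon}-\frac\eta\epsilon .
$$
The function $q\mapsto(1-q)/(q+\epsilon)$ is convex and decreasing, so Jensen's inequality gives (26). Letting $\eta\to0$ as in Appendix C, and then $\epsilon\to0$, completes the proof. $\blacksquare$

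## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[3] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "Order-optimal rate of caching and coded multicasting with random demands," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[4] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[5] S. Jin, Y. Cui, H. Liu, and G. Caire, "Structural properties of uncoded placement optimization for coded delivery," arXiv:1707.07146, 2017.

[6] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964, 2018.

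[7] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834, 2017.

[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019; arXiv:1702.04563.

[9] R. W. Yeung, "A framework for linear information inequalities," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[10] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, 2018.

[11] D. Cao and Y. Xu, "Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case," arXiv preprint, 2020.

[12] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

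[13] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[14] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[16] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.
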